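# Width Cannot Replace Multiplicity: A Superpolynomial Separation for Ensembles of Tanh Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network can be enlarged by widening its layers, or by summing independent copies and training them together as a collegial ensemble. We prove that these two operations differ in what they can learn in polynomial time. We study tanh convolutional networks with filter size and stride two on words of length $T$. The filters are Gaussian with variance $\sigma^2/\text{fan-in}$, where $\sigma^2<2$, and the output is centered at initialization. Under gradient flow on the population logistic loss, polynomially many members of constant width learn any fixed regular language in polynomial time. On the parity of uniform bits, a single network of any width up to $\exp(T^c)$ stays at the trivial loss for time $\exp(T^c)$ with high probability, even with learning rates scaled for feature learning. For widths $4\le n\le T^{c/2}$, the number of members needed to learn parity within that time is $T^{\Theta(n)}$, so wider members must also be more numerous. Finally, on a four-letter version of parity, the kernel of infinite multiplicity learns from polynomially many samples, while the kernel of infinite width needs at least of order $3^T$.

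## 1 Introduction

Large networks are often easier to train than small ones. The Neural Tangent Kernel (NTK) offers one explanation: as the width of a network $\mathcal F$ grows, the kernel $\mathcal K(x,x')=\langle\nabla_\theta\mathcal F(x),\nabla_\theta\mathcal F(x')\rangle$ becomes deterministic and stops moving during training [2]. Littwin et al. [1] studied a second route to this regime. Their *collegial ensemble* sums $m$ independent networks of width $n$, scales the sum by $1/\sqrt m$, and trains it as one model. They argued that its kernel moves by $O(1/(mn))$, and observed numerically that the limits $m\to\infty$ and $n\to\infty$ give almost the same kernel. They then ranked ensembles of depth $L$ by the proxy
$$
\mathrm{Var}(\mathcal K^e)\ \propto\ \frac{e^{\alpha L/n}-1}{m}.\tag{1}
$$

In this picture, multiplicity is a cheaper way to imitate a wide network. The experiments behind ResNeXt [3] raise a stronger possibility, that the number of branches is a resource in its own right. Can an ensemble efficiently learn something that a single network cannot, however wide it is? We show that it can.

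**Theorem (Informal).** *Consider strided tanh convolutional networks with standard Gaussian initialization and centered output. Train them by population gradient flow, for time $\exp(T^c)$, on the parity of $T$ uniform bits. For $4\le n\le T^{c/2}$, the multiplicity needed to reach small loss is*
$$m=T^{\Theta(n)}.$$
*A single network fails at every width up to $\exp(T^c)$. An ensemble of width $4$ succeeds with polynomial size and in polynomial time.*

The reason is a large deviation effect. A convolutional layer of width $n$ computes a prescribed finite rule, at all positions at once, with probability at least $e^{-O(n)}$. There are only $\log_2T$ layers, so a polynomial ensemble of narrow networks contains members that already compute the right features. The harder direction is that, outside an event of probability $T^{-\Omega(n)}$, the loss offers almost no descent in a whole neighborhood of the initialization. Multiplicity samples the rare event, and width suppresses it.

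We make four contributions, all for the model of Sec. 2.

1. Constant-width ensembles learn every finite-state hierarchical target, under any input distribution, in polynomial time (Theorem 1).
2. For parity-like targets on uniform inputs, the multiplicity must be at least $T^{\Omega(n)}$. This holds for gradient flow with general learning rates, and for SGD with small steps (Theorem 2).
3. The two limiting kernels of [1] can have exponentially different sample complexities (Theorem 3).
4. For parity under a large polynomial budget, the best width is greater than one and bounded independently of $T$ (Corollary 1).

Sec. 2 states the theorems and Sec. 3 applies them to the design of ensembles. Sec. 4 discusses earlier work. All proofs are in the appendix.

## 2 Convolutional Ensembles

Fix an alphabet $[q]$ with $q\ge2$, and a gain $0<\sigma<\sqrt2$. The usual choice for tanh is $\sigma=1$. Inputs are words $x\in[q]^T$, with $T=2^L$ and $L\ge1$. A member of width $n$ is
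$$
h^0_i=\tanh(e_{x_i}),\qquad h^l_i=\tanh\Big(\frac{\sigma}{\sqrt{2n}}W^l\,[h^{l-1}_{2i-1};h^{l-1}_{2i}]\Big),\qquad \mathcal F_n(x,\theta)=\frac{\langle a,h^L_1\rangle}{\sqrt n}.
$$
Here $\theta$ collects the embeddings $e_1,\dots,e_q\in\mathbb R^n$, the filters $W^1,\dots,W^L\in\mathbb R^{n\times2n}$ and the readout $a\in\mathbb R^n$. All entries start as independent standard Gaussians, and all are trained. For $\Theta=(\theta_1,\dots,\theta_m)$, put
$$
\mathcal F^e(x,\Theta)=\frac1{\sqrt m}\sum_{j=1}^m\mathcal F_n(x,\theta_j),\qquad f_\Theta(x)=\gamma\big(\mathcal F^e(x,\Theta)-\mathcal F^e(x,\Theta_0)\big).
$$
We subtract the initial output as in [4]. The multiplier $\gamma$ equals $1$ except in Theorem 2(a). Theorems 1 and 2 also hold, with the same proofs, when the readouts start at zero, in which case there is nothing to subtract.

For a target $y:[q]^T\to\{\pm1\}$, the loss is
$$
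\mathcal L(\Theta)=\mathbb E_x\,\psi\big(y(x)f_\Theta(x)\big),\qquad \psi(z)=\log(1+e^{-z}),
$$
so $\mathcal L(\Theta_0)=\log2$. *Gradient flow* is $\dot\Theta=-\nabla\mathcal L$. *SGD* takes $N$ steps of size $\eta$, each on one fresh sample.

We use two classes of targets.

- A target is **$q$-state** if there are maps $\mu_1,\dots,\mu_L:[q]^2\to[q]$ and $o:[q]\to\{\pm1\}$ such that $y(x)=o(x^L_1)$, where $x^0_i=x_i$ and $x^l_i=\mu_l(x^{l-1}_{2i-1},x^{l-1}_{2i})$. Membership in a regular language has this form, with $q$ independent of $T$: multiply in its transition monoid.
- A target is **sensitive** if its average over any one letter, with the other letters fixed, is zero.

Parity belongs to both classes. So does $o(x_1x_2\cdots x_T)$, for any group of even order $q$ and any balanced $o$. Throughout, positive constants $c,C,T_0$ depend only on $q$ and $\sigma$.

**Theorem 1 (Multiplicity suffices).** *Let $y$ be a $q$-state target, and let $x$ have any distribution. Let $n\ge q^2$ and $0<\varepsilon<1/2$. Put $\tau=T^{Cn}\varepsilon^{-2}$, and let $m\ge\tau^{17}$. With probability at least $1-\varepsilon$ over $\Theta_0$, the following hold.*

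*(a) Gradient flow satisfies $\mathcal L(\Theta_t)\le\varepsilon$ for all $t\ge\tau$.*

*(b) For every $N\ge\tau^2$, SGD with $\eta=\tau/N$ satisfies $\frac1N\sum_{s<N}\mathbb E\,\mathcal L(\Theta_s)\le\varepsilon$, where the expectation is over the samples.*

The growth of the exponent with $n$ is necessary.

**Theorem 2 (Width does not).** *Let $y$ be sensitive, let $x$ be uniform, and suppose $T\ge T_0$ and $mn\le e^{T^c}$. With probability at least $1-mT^{-cn}-1/T$ over $\Theta_0$, the following hold.*

*(a) Let $0<\gamma\le e^{T^c}$, and let $P_t$ be symmetric matrices with $0\preceq P_t\preceq e^{T^c}I$. Every solution of $\dot\Theta_t=-P_t\nabla\mathcal L(\Theta_t)$ from $\Theta_0$ satisfies*
$$\mathcal L(\Theta_t)\ge\log2-e^{-T^c}\qquad\text{for all }t\le e^{T^c}.$$

*(b) Let $N\le e^{T^c}$ and $\eta(1+\eta N)^2\le(mT)^{-C}$. With probability at least $1-1/T$ over the samples, all iterates of SGD satisfy the same lower bound.*

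Part (a) allows layerwise learning rates and a small output multiplier, so it includes the maximal update scaling used for feature learning [5]. The obstacle is optimization, since a single network of width $q^2$ can represent any $q$-state target (Lemma 2).

Next, let $\mathcal K_n(\theta)$ be the NTK of one member. Following [1], the kernel of infinite multiplicity is the Neural Mean Kernel $\mathcal K_n^\infty=\mathbb E_\theta\mathcal K_n(\theta)$. The kernel of infinite width is $\mathcal K_\infty=\lim_{n\to\infty}\mathcal K_n(\theta)$. A *kernel rule* outputs $\hat f=\sum_{s\le N}\alpha_s\mathcal K(x_s,\cdot)$, with coefficients that depend only on the Gram matrix and labels of $N$ independent samples. Ridge regression and kernel SGD are examples.

**Theorem 3 (The two kernels).** *Let $y$ be a sensitive $q$-state target, let $x,x'$ be independent and uniform, and let $n\ge q^2$.*

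*(a) Some kernel rule for $\mathcal K_n^\infty$ has $\mathbb E(\hat f-y)^2\le1/10$ with $N\le T^{Cn}$ samples.*

*(b) Every kernel rule for $\mathcal K_\infty$ has $\mathbb E(\hat f-y)^2\ge1-N(q-1)^{-T}$.*

*(c) If $T\ge T_0$ and $n\le T^c$, then $T^{-Cn}\le\mathbb E\big[y(x)y(x')\mathcal K_n^\infty(x,x')\big]\le T^{C-cn}$.*

For $q=4$ and $y=(-1)^{x_1+\dots+x_T}$, width $16$ therefore needs polynomially many samples. Infinite width needs at least $3^T/2$ samples to reach squared error $1/2$. Part (c) gives the rate at which the mean kernel loses the target as the members widen.

## 3 Efficient Ensembles

Littwin et al. pose a primal problem, which fixes the number of parameters, and a dual problem, which fixes the quality of the ensemble. Both measure quality by (1). We consider the same two questions with quality measured by the loss after gradient flow.

Say that an ensemble *succeeds* if its final loss is at most $1/T$, and *fails* if its final loss is at least $\log2-1/T$. Both are meant with probability tending to one as $T\to\infty$.

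**Corollary 1.** *For each $T$, let $y$ be a sensitive $q$-state target on uniform inputs.*

*(a) **Primal formulation.** For every sufficiently large constant $A$, there is an $n_1$ independent of $T$ with the following property. Allow at most $T^A$ parameters and training time $T^A$. The largest ensemble of width $q^2$ succeeds. Every single network fails, and so does every ensemble of width $n\ge n_1$. For parity ($q=2$), every ensemble of width one fails too.*

*(b) **Dual formulation.** Let $c$ be as in Theorem 2, let $q^2\le n\le T^{c/2}$, and train for time $e^{T^c}$. The ensemble fails if $m\le T^{cn/2}$. It succeeds if $m\ge T^{C'n}$, for a constant $C'$.*

For parity, part (a) establishes an intermediate optimal width, as sought in [1]. It also shows a limit of the proxy (1). By convexity, $e^{\alpha L/(mn)}-1\le(e^{\alpha L/n}-1)/m$. The proxy thus rates one network of width $mn$ at least as highly as $m$ members of width $n$. For $n=q^2$ and $m$ a large power of $T$, the former fails and the latter succeeds.

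The separation from single networks also holds for one and the same finite-sample algorithm. Take $n=q^2$ and $\varepsilon=1/T$ in Theorem 1(b), and let $N$ be a large enough power of $T$. Then $\eta=\tau/N$ meets the condition of Theorem 2(b) with $m=1$.

## 4 Related Work

The closest work is [1], whose proxy rests on the finite-width corrections of Hanin and Nica [8]. Golubeva et al. [9] trade density for width at a fixed parameter count, and relate performance to the distance from the infinite-width kernel. Zhang et al. [10] show that adding branches reduces a duality gap. We know of no earlier superpolynomial separation in training time between multiplicity and width.

Edelman et al. [11] show that width acts as a parallel search for sparse parities in two-layer networks. In our deep setting, width works against the search and multiplicity performs it. Hochreiter and Schmidhuber [12] observed that guessing the weights of a small recurrent network can solve parity. Theorem 1 combines that idea with stable encodings of automata [13], their evaluation in logarithmic depth [14], and the standard near-convexity analysis of lazy training [4, 15]. Our encoding uses all channels, so that it costs only $e^{-O(n)}$ per layer and matches the lower bound. Malach and Shalev-Shwartz [18] separate convolutional from fully connected networks, and Marchetti et al. [19] study the width needed for group composition.

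Theorem 2 concerns one fixed target, so statistical query bounds do not apply to it. The nearest result is that of Abbe et al. [16]. They prove hardness of the full parity for two-layer ReLU networks with Gaussian initialization, under noisy gradient descent on the correlation loss. Neither result contains the other. The link between learning from a centered initialization and initial kernel alignment appears in Malach et al. [17].

Without pooling, weight sharing disappears from infinite-width kernels [6, 20]. Cagnetta et al. [22] study the resulting limits on learning, and Lee et al. [21] find empirically that convolutional networks can get worse as they widen. Theorem 3 shows that the effect of weight sharing survives at infinite multiplicity, and can be exponentially large. Its part (b) is a standard symmetry and dimension argument [23, 24].

## 5 Conclusion

In the ensembles studied here, many narrow members learn in polynomial time what a single network cannot, and the multiplicity required grows exponentially with the member width. The polynomial exponents are large, and we have not optimized them. The lower bound concerns the loss, not the sign of a vanishingly small output. It does not cover ReLU, gains $\sigma\ge\sqrt2$, uncentered random outputs, or training with large steps or injected noise. Architectures that mix their branches after every block, as ResNeXt does, also remain open.

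# Appendix

## A Derivative Bounds

We write $\|\cdot\|$ for Euclidean and operator norms, and $|v|_n=\|v\|/\sqrt n$. A standard Gaussian $n\times n'$ matrix $Z$ satisfies [25]
$$
\mathbb E\|Z\|\le\sqrt n+\sqrt{n'},\qquad \mathbb P\big(\|Z\|>\sqrt n+\sqrt{n'}+t\big)\le2e^{-t^2/2}.\tag{2}
$$
Define $\omega_l=1+\|W^l\|/\sqrt n$ for $l\le L$, and $\omega_{L+1}=1+|a|_n$. Put
$$
D_0=1,\qquad D_l=4\omega_lD_{l-1},\qquad \Lambda=\Lambda(\theta)=D_{L+1}^2.
$$
The $\omega_l$ are independent. By (2), there are absolute constants $C_0,C_1$ such that, for $p\ge1$,
$$
\|\omega_l\|_{L^p}\le C_0\big(1+\sqrt{p/n}\big),\qquad \mathbb E\Lambda^4\le T^{C_1}.\tag{3}
$$
At every parameter within distance $1$ of $\theta$, the scaled filter $V^l=\sigma W^l/\sqrt{2n}$ obeys
$$
\|V^l[v;v']\|\le2\omega_l\max(\|v\|,\|v'\|),\tag{4}
$$
where $\omega_l$ is evaluated at $\theta$.

**Lemma 1.** *On the unit ball around $\theta$, and for every $x$, each $h^l_i$ is a $D_l$-Lipschitz function of the parameters. Moreover, $|\mathcal F_n|$, $\|\nabla\mathcal F_n\|$ and $\|\nabla^2\mathcal F_n\|$ are at most $\Lambda$.*

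*Proof.* Let dots denote derivatives along a unit direction. We show by induction that $\|\dot h^l_i\|\le D_l$ and $\|\ddot h^l_i\|\le2D_l^2$. This holds for $l=0$, because $|\tanh'|,|\tanh''|\le1$. For a preactivation vector $z=V^lh$, inequality (4) gives
$$
\|\dot z\|\le2+2\omega_lD_{l-1}\le D_l,\qquad \|\ddot z\|\le4D_{l-1}+4\omega_lD_{l-1}^2\le D_l^2.
$$
Now use $\|\dot h^l_i\|\le\|\dot z\|$ and $\|\ddot h^l_i\|\le\|\dot z\|^2+\|\ddot z\|$. At the output,
$$
|\mathcal F_n|\le\omega_{L+1},\qquad |\dot{\mathcal F}_n|\le1+\omega_{L+1}D_L,\qquad |\ddot{\mathcal F}_n|\le2D_L+2\omega_{L+1}D_L^2.
$$
Each bound is at most $\Lambda$. ∎

## B Proof of Theorem 1

Put $Q=q^2$.

**Lemma 2 (A member that computes the target).** *Let $y$ be $q$-state and $n\ge Q$. There are a vector $\lambda\in\mathbb R^n$ with $\|\lambda\|\le Q$ and an event $\mathcal G$ of probability $p_*\ge T^{-C_2n}$, on which*
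$$\big|\langle\lambda,h_1^L(x)\rangle/\sqrt n-y(x)\big|\le1/6\qquad\text{for every }x.$$

*Proof.* **The code.** Split the channels into $Q$ groups of size at least $n/(2Q)$, indexed by pairs $\pi\in[q]^2$. Let $\mathbf c_\pi\in\{\pm1\}^n$ equal $+1$ exactly on group $\pi$. The $Q\times Q$ matrix $2I-\mathbf 1\mathbf 1^\top$ has eigenvalues $2$ and $2-Q\le-2$, so
$$\Big|\sum_\pi z_\pi\mathbf c_\pi\Big|_n^2\ge\frac2Q\|z\|^2.$$
Hence for each $z\in\mathbb R^Q$ there is a vector $\lambda(z)$ with $\langle\lambda(z),\mathbf c_\pi\rangle/\sqrt n=z_\pi$ for all $\pi$, and $\|\lambda(z)\|\le Q\|z\|_\infty$. By Cauchy–Schwarz,
$$
|h-\mathbf c_\pi|_n\le\frac1{6Q}\quad\Longrightarrow\quad\Big|\frac{\langle\lambda(z),h\rangle}{\sqrt n}-z_\pi\Big|\le\frac{\|z\|_\infty}6.\tag{5}
$$

**The event.** Put $\pi^0_i=(x_i,x_i)$ and $\mu_0(b,b')=b$. For $l\ge1$, put $\pi^l_i=(x^{l-1}_{2i-1},x^{l-1}_{2i})$. Then $x^l_i=\mu_l(\pi^l_i)$ for all $l\ge0$.

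Let $\lambda^l_b=\lambda(z)$, where $z_\pi=2\cdot\mathbf 1[\mu_{l-1}(\pi)=b]-3/2$. Let $U^l$ be the matrix whose rows in group $(b,b')$ equal $[\lambda^l_b;\lambda^l_{b'}]^\top/\sqrt n$. Then $\|U^l\|_F^2\le5Q^2$. Choose $B=B(q)$ so that
$$\big(1-\tanh(B/4)\big)^2+4096/B^2\le(6Q)^{-2}.$$
Let $\mathcal G$ be the event that, for all $b$ and $l$,
$$
|e_b-B\mathbf c_{(b,b)}|_n\le8,\qquad \Big\|W^l-\frac{\sqrt{2n}}\sigma BU^l\Big\|\le5\sqrt n.
$$

For a symmetric set $S$ and a standard Gaussian $Z$,
$$\mathbb P(Z\in v+S)=e^{-\|v\|^2/2}\,\mathbb E[\mathbf 1_S(Z)\cosh\langle v,Z\rangle]\ge e^{-\|v\|^2/2}\,\mathbb P(Z\in S).$$
Each of the $q+L$ independent conditions above is a shift of a symmetric set, which has probability at least $1/2$ by (2) and Markov's inequality. Each shift has squared Euclidean length $O(n)$. Therefore $p_*\ge T^{-C_2n}$.

**Error correction.** We claim that on $\mathcal G$, $|h^l_i-\mathbf c_{\pi^l_i}|_n\le1/(6Q)$ for all $x,l,i$. Suppose this holds in layer $l-1$. Applied to the exact codewords of the two children, $U^l$ gives $1$ on group $\pi^l_i$, and $-1$ or $-3$ elsewhere. By (5), using the actual activations changes each entry by at most $1/2$.

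The preactivation is therefore a sum of two vectors. The first has the signs of $\mathbf c_{\pi^l_i}$, with entries of size at least $B/2$. The second has $|\cdot|_n\le5\sigma<8$. The same description holds in layer $0$. At most a fraction $1024/B^2$ of the entries of the second vector exceed $B/4$ in size. On those channels the activation error is at most $2$, and on the others it is at most $1-\tanh(B/4)$. The choice of $B$ proves the claim.

Finally, take $\lambda=\lambda(z)$ with $z_\pi=o(\mu_L(\pi))$, and apply (5). ∎

*Proof of Theorem 1.* Choose $C$ so large that
$$\tau\ge\max\big(64Q^2/(p_*\varepsilon^2),\ 2T^{C_1}/\varepsilon\big).$$
Let $\Lambda_j$ be the initial value of $\Lambda$ for member $j$, and let $S$ be the set of members that start in $\mathcal G$. By the inequalities of Chebyshev and Markov, with probability at least $1-\varepsilon$,
$$
|S|\ge mp_*/2,\qquad \frac1m\sum_j\Lambda_j^4\le\tau.
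$$
We work on this event. Let $\mathcal D$ be the convex set where each member is within distance $1$ of its initial value. The Hessian of $f_\Theta$ is block diagonal, so Lemma 1 gives, on $\mathcal D$,
$$
\|\nabla f_\Theta\|^2\le\tau^{1/2},\qquad \|\nabla_{\theta_j}f_\Theta\|,\ \|\nabla^2f_\Theta\|\le\max_j\frac{\Lambda_j}{\sqrt m}\le\Big(\frac\tau m\Big)^{1/4}\le\tau^{-4}.
$$
Since $|\psi'|\le1$, both algorithms stay in $\mathcal D$ up to time $\tau=\eta N$, and they satisfy $\|\Theta-\Theta_0\|\le\tau^{5/4}$.

Define $\Theta^*$ by adding $2\log(4/\varepsilon)\sqrt m\,\lambda/|S|$ to the initial readout of each member in $S$. By Lemma 2, $yf_{\Theta^*}\ge\log(4/\varepsilon)$ everywhere, so $\mathcal L(\Theta^*)\le\varepsilon/4$. Also,
$$
R^2:=\|\Theta^*-\Theta_0\|^2\le\frac{8Q^2\log^2(4/\varepsilon)}{p_*}\le\frac{32Q^2}{p_*\varepsilon}\le\frac{\varepsilon\tau}2.
$$
Each member is displaced by at most $R/\sqrt{|S|}\le1$, so $\Theta^*\in\mathcal D$.

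At any point $\Theta$ of either trajectory, convexity of $\psi$ and Taylor's formula for $f$ give
$$
\langle\nabla\mathcal L(\Theta),\Theta-\Theta^*\rangle\ge\mathcal L(\Theta)-\mathcal L(\Theta^*)-\tfrac12\tau^{-4}(R+\tau^{5/4})^2\ge\mathcal L(\Theta)-\varepsilon/2.
$$
For gradient flow, integrate the derivative of $\frac12\|\Theta_t-\Theta^*\|^2$. The average loss on $[0,\tau]$ is at most $\varepsilon/2+R^2/(2\tau)\le3\varepsilon/4$. Since the loss is nonincreasing, (a) follows.

For SGD, expand $\|\Theta_{s+1}-\Theta^*\|^2$, take expectations, and sum over $s$. The same bound holds with the extra term $\eta\tau^{1/2}/2\le\varepsilon/4$. This proves (b). ∎

## C Proof of Theorem 2

We cut the word into $k$ blocks. In most blocks, the lower layers nearly forget one chosen letter. The upper layers are analytic, so their joint dependence on all these letters is exponentially small in $k$. A sensitive target correlates only with this joint dependence.

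Since $\sigma^2<2$, we may fix $\beta\in(0,1]$ and $\kappa\in(0,1/16]$ with
$$\sigma^2(1+\beta)/2\le2^{-16\kappa}.$$
Let $d$ be an integer with $\sqrt L\le d\le\kappa L/4$. Put $k=2^d$ and $l_0=L-d$, and cut $x$ into $k$ blocks of length $2^{l_0}$. Layer $l_0$ applies the same map $\Phi$ to each block. Write $u^{i\to b}$ for the block $u$ with its $i$-th letter replaced by $b$. Define
$$
\Delta_i(u)=\max_b\big|\Phi(u^{i\to b})-\Phi(u^{i\to1})\big|_n,\qquad w=\min_i\mathbb E_u\Delta_i(u),\qquad \Pi=\prod_{l=l_0+1}^L4\omega_l,
$$
and let $\mathcal E=\{w\le T^{-2\kappa},\ \Pi\le T^{\kappa/4}\}$.

Put $\Gamma(\theta)=\mathbb E_x[y(x)\mathcal F_n(x,\theta)]$. Call $\theta$ **flat** if, with $\Lambda=\Lambda(\theta)$,
$$
|\Gamma(\theta')|\le4\Lambda\,2^{-k/2}\qquad\text{whenever }\|\theta'-\theta\|\le1/\Lambda.
$$
In this appendix, $T$ is sufficiently large in terms of $q$ and $\sigma$.

**Lemma 3 (Flatness).** *If $y$ is sensitive and $n\le e^k$, then $\mathbb P(\theta\in\mathcal E,\ \theta\text{ is not flat})\le e^{-k}$.*

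*Proof.* **Step 1: quiet blocks.** Let $i_*$ be the first position attaining $w$, and call this position of each block its *pivot*. Call a block $u$ *quiet* if $\Delta_{i_*}(u)\le T^{-\kappa}$. These notions depend on $\theta$ only through the layers up to $l_0$. Quietness does not depend on the pivot letter.

Fix $\theta\in\mathcal E$. The blocks of a uniform word are independent, and each is non-quiet with probability at most $T^{-\kappa}$. Hence
$$
\mathbb P_x(\text{fewer than }k/2\text{ blocks are quiet})\le2^kT^{-\kappa k/2}\le2^{-k}.\tag{6}
$$
Let $x^\circ$ be $x$ with the pivot letter of every quiet block replaced by $1$. For $\zeta\in\mathbb C$, feed
$$
h^{l_0}_i(\zeta)=(1-\zeta)h^{l_0}_i(x^\circ)+\zeta h^{l_0}_i(x)\tag{7}
$$
to the upper layers. We will use that $|\tanh|\le1$ and $|\tanh'|\le2$ on the strip $|\operatorname{Im}z|\le\pi/4$.

**Step 2: analytic continuation.** Fix $x$, and put $r_l=3-(l-l_0)/d$. Call layer $l_0$ *controlled*. Call a layer $l>l_0$ controlled if layer $l-1$ is controlled and every scalar preactivation $z$ of layer $l$ satisfies
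$$|z(\zeta)-z(0)|\le1/2\qquad\text{for }|\zeta|<r_l.$$
The values $z(0)$ are real, so the activations of a controlled layer are holomorphic on this disc. By (4) and induction, they satisfy
$$
|h^l_i(\zeta)-h^l_i(0)|_n\le\epsilon_l:=3T^{-\kappa}\prod_{l_0<l'\le l}4\omega_{l'}.
$$
On $\mathcal E$, every $\epsilon_l$ is at most $T^{-\kappa/2}$.

Condition on the layers below $l$. Suppose that layer $l-1$ is controlled and that $\epsilon_{l-1}\le T^{-\kappa/2}$. Both conditions are independent of $W^l$. For a preactivation of layer $l$, the function $g(\zeta)=z(\zeta)-z(0)$ is holomorphic on $|\zeta|<r_{l-1}$. Its real and imaginary parts are centered Gaussians, with $\mathbb E|g(\zeta)|^2\le2T^{-\kappa}$. Take $p=k^2$. Since $k\le T^{\kappa/4}$,
$$\|g(\zeta)\|_{L^p}\le\sqrt{2p}\,T^{-\kappa/2}\le1/(2e).$$
The submean inequality on discs of radius $1/d$ gives
$$
\mathbb E\sup_{|\zeta|<r_l}|g|^p\le\frac{d^2}\pi\int_{|\zeta|<r_{l-1}}\mathbb E|g|^p\le9d^2(2e)^{-p}.
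$$
So the supremum exceeds $1/2$ with probability at most $9d^2e^{-k^2}$. There are fewer than $kn$ preactivations above layer $l_0$. Therefore
$$\mathbb P_\theta(\mathcal E,\ \text{layer }L\text{ is not controlled at }x)\le9d^2kn\,e^{-k^2}.$$

A *class* is a set of $q^k$ words that agree off the pivots. Call it *tame* if layer $L$ is controlled at each of its words. Averaging over $x$ gives
$$
\mathbb E_\theta\big[\mathbf 1_{\mathcal E}\,\mathbb P_x(\text{the class of }x\text{ is not tame})\big]\le9d^2kn\,q^ke^{-k^2}\le e^{-2k}.
$$
By Markov's inequality, for all $\theta\in\mathcal E$ outside a set of probability $e^{-k}$,
$$
\mathbb P_x(\text{the class of }x\text{ is not tame})\le e^{-k}.\tag{8}
$$
We show that every such $\theta$ is flat.

**Step 3: nearby parameters.** Let $\|\theta'-\theta\|\le r:=1/\Lambda$, let $x$ lie in a tame class, and let $|\zeta|<2$. Keep $x^\circ$ as defined by $\theta$, but evaluate (7) and the upper layers at $\theta'$.

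By Lemma 1, each vector of layer $l_0$ moves by at most $b_{l_0}:=5rD_{l_0}$ in Euclidean norm. Put $b_l=6\omega_lb_{l-1}$ for $l>l_0$. Then $b_l\le5rD_l^2\le5/16$ for $l\le L$.

Suppose that each vector of layer $l-1$ moves by at most $b_{l-1}$. The unperturbed vectors have $|h^{l-1}_i(\zeta)|_n\le2$. By (4), each preactivation vector of layer $l$ moves by at most
$$3r+2\omega_lb_{l-1}\le b_l/2<1/4.$$
Its entries therefore stay in $|\operatorname{Im}z|\le3/4<\pi/4$, and its activation moves by at most $b_l$.

By induction, the output $J_x(\zeta)$ at $\theta'$ is holomorphic on $|\zeta|<2$ and is bounded there by $\omega_{L+1}\le\Lambda$. Write $J_x(\zeta)=\sum_\nu J_{x,\nu}\zeta^\nu$. By Cauchy's estimate,
$$
\mathcal F_n(x,\theta')=J_x(1)=\sum_{\nu\ge0}J_{x,\nu},\qquad |J_{x,\nu}|\le\Lambda2^{-\nu}.
$$

**Step 4: cancellation.** Take a tame class with at least $k/2$ quiet blocks. Fix the pivot letters of its non-quiet blocks, which fixes $x^\circ$. For real $\zeta$,
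$$J_x(\zeta)=\Psi\Big(\zeta\sum_{i\text{ quiet}}v_i\Big),$$
where $\Psi$ is a fixed smooth function and $v_i$ depends only on the pivot letter of block $i$. Thus $J_{x,\nu}$ is a sum of terms $\nabla^\nu\Psi(0)[v_{i_1},\dots,v_{i_\nu}]/\nu!$.

If $\nu<k/2$, each term is independent of the pivot letter of some quiet block. Multiplying it by $y$ and averaging over that letter gives zero, because $y$ is sensitive. Only the orders $\nu\ge k/2$ remain. The class average of $y\mathcal F_n(\cdot,\theta')$ is therefore at most $2\Lambda2^{-k/2}$ in absolute value.

By (6) and (8), the other classes have total probability at most $2\cdot2^{-k}$. On them, $|\mathcal F_n|\le\Lambda$. Adding the two contributions shows that $\theta$ is flat. ∎

**Lemma 4 (The exceptional event).** *There are $\delta,c_1>0$ such that, for $d=\lfloor\delta L\rfloor$ and every $n\ge1$, $\mathbb P(\mathcal E^c)\le T^{-c_1n}$.*

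*Proof.* Let $p=\max(2,\beta n)$. A chi-squared variable with $n$ degrees of freedom satisfies $\|\chi_n^2/n\|_{L^{p/2}}\le1+\beta$. This is clear for $p=2$. Otherwise it follows from $\mathbb E(\chi_n^2)^\nu=n(n+2)\cdots(n+2\nu-2)$ with $\nu=\lceil p/2\rceil$.

Take two fixed blocks that differ only in their first letter. In each layer, their activations differ only at the first position. The difference starts with $|\cdot|_n\le2$. Each filter is independent of the layers below it, and tanh is $1$-Lipschitz. So each layer multiplies the difference by at most an independent copy of $(\sigma^2\chi_n^2/(2n))^{1/2}$, which has $L^p$ norm at most $2^{-8\kappa}$.

Since $l_0\ge L/2$, Minkowski's inequality gives $\|w\|_{L^p}\le2qT^{-4\kappa}$. Hence
$$\mathbb P(w>T^{-2\kappa})\le(2qT^{-2\kappa})^p\le T^{-\kappa\beta n}.$$
By (3), $\|\Pi\|_{L^n}\le(8C_0)^d\le T^{\kappa/8}$ if $\delta\le\kappa/4$ is small enough. Thus $\mathbb P(\Pi>T^{\kappa/4})\le T^{-\kappa n/8}$. ∎

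*Proof of Theorem 2.* Take $d=\lfloor\delta L\rfloor$, so that $k\ge T^\delta/2$, and fix $c<\min(\delta,c_1)$. Put $M=2mT^{C_1+1}\le e^{2T^c}$. By (3) and Lemmas 3 and 4, with probability at least $1-mT^{-cn}-1/T$, every member starts flat and has $\Lambda_j\le M$.

By convexity, $\psi(z)\ge\log2-z/2$. On the ball $\|\Theta-\Theta_0\|\le1/M$, flatness then gives
$$
\mathcal L(\Theta)\ge\log2-\xi,\qquad \xi:=4\gamma\sqrt m\,M\,2^{-k/2}.\tag{9}
$$
Since $c<\delta$, we have $\xi\le e^{-10T^c}$. It remains to show that training stays in this ball.

(a) Along the flow, $\|\dot\Theta_t\|^2\le-\|P_t\|\frac{d}{dt}\mathcal L(\Theta_t)$. Until the first exit from the ball, Cauchy–Schwarz and (9) give
$$
\|\Theta_t-\Theta_0\|^2\le t\,\xi\,\sup_s\|P_s\|.\tag{10}
$$
For $t\le e^{T^c}$, this is at most $e^{-8T^c}<M^{-2}$. So no exit occurs.

(b) Put $\tau=\eta N$, and choose $C$ so that the hypothesis implies $\eta(1+\tau)^2\le1/(8TM^6)$. In the ball, each stochastic gradient has norm at most $M$, and $\|\nabla^2\mathcal L\|\le M^2/4+M\le M^2$.

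Let $\nu$ be the first step at distance greater than $1/(2M)$ from $\Theta_0$, capped at $N$. Since $\eta M\le1/(2M)$, the point $\Theta_\nu$ is still in the ball. Summing the second-order Taylor bound over the steps before $\nu$, and using (9), gives
$$
\eta\,\mathbb E\sum_{s<\nu}\|\nabla\mathcal L(\Theta_s)\|^2\le\xi+\tfrac12\eta\tau M^4.
$$
Split $\Theta_\nu-\Theta_0$ into the sum of population gradient steps and a martingale. Then
$$
\mathbb E\|\Theta_\nu-\Theta_0\|^2\le2\tau\big(\xi+\tfrac12\eta\tau M^4\big)+2\eta\tau M^2\le2\tau\xi+\eta(1+\tau)^2M^4.
$$
By Markov's inequality, the distance exceeds $1/(2M)$ with probability at most $8M^2\tau\xi+1/(2T)\le1/T$. ∎

## D Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* (a) Let $v(\theta)$ equal $\mathbf 1_{\mathcal G}\lambda/p_*$ in the readout coordinates, and zero elsewhere. Define
$$g(x)=\mathbb E_\theta\langle v(\theta),\nabla\mathcal F_n(x,\theta)\rangle.$$
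This function lies in the reproducing kernel Hilbert space of $\mathcal K_n^\infty$, with $\|g\|^2\le\mathbb E\|v\|^2\le Q^2/p_*$. By Lemma 2, $|g-y|\le1/6$. By Lemma 1 and (3), $\mathcal K_n^\infty(x,x)\le T^{C_1}$.

Starting from $f_0=0$, run $f_{s+1}=f_s-\eta r_s\mathcal K_n^\infty(x_s,\cdot)$, where $r_s=f_s(x_s)-y(x_s)$ and $\eta=T^{-C_1}/2$. Then
$$
\|f_{s+1}-g\|^2-\|f_s-g\|^2\le\eta\big(-\tfrac32r_s^2+\tfrac13|r_s|\big)\le\eta\big(-\tfrac34r_s^2+\tfrac1{27}\big).
$$
Sum over $s$ and apply Jensen's inequality. The averaged iterate has expected squared error at most $4/81+4\|g\|^2/(3\eta N)$. This is below $1/10$ for some $N\le T^{Cn}$.

(b) We use the known form of the infinite-width NTK of a convolutional network without pooling [6, 7]. It is computed by a recursion that compares $x$ and $x'$ only at equal positions, starting from the inner products of their one-hot letters. Thus $\mathcal K_\infty(x,x')$ depends only on the set $\{i:x_i=x_i'\}$.

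The kernel is therefore invariant under the group $S_q^T$, which permutes the alphabet separately at each position. The uniform distribution is invariant too. Hence a kernel rule has the same expected error on $y$ and on $y\circ\rho$, for every $\rho\in S_q^T$.

Let $H$ be the space of mean-zero functions on $[q]$. Sensitivity says that $y\in H^{\otimes T}$, which is an irreducible representation of $S_q^T$ of dimension $(q-1)^T$. By Schur's lemma, $\mathbb E_\rho[(y\circ\rho)\otimes(y\circ\rho)]$ is $(q-1)^{-T}$ times the projection onto this space. So the projection of $y\circ\rho$ onto any fixed subspace of dimension at most $N$ has mean squared norm at most $N(q-1)^{-T}$. Apply this to the span of the functions $\mathcal K_\infty(x_s,\cdot)$, which contains $\hat f$.

(c) The quantity in question equals $\mathbb E\|\nabla\Gamma\|^2$. The lower bound follows from
$$
\tfrac56\le\mathbb E_x[yg]=\mathbb E_\theta\langle v,\nabla\Gamma\rangle\le(Q^2/p_*)^{1/2}\big(\mathbb E\|\nabla\Gamma\|^2\big)^{1/2}.
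$$
For the upper bound, take $d=\lfloor\delta L\rfloor$. At a flat $\theta$, apply Taylor's formula along the gradient, with step length $2^{-k/4}/\Lambda$. Together with Lemma 1, this gives $\|\nabla\Gamma\|\le9\Lambda^22^{-k/4}$. At any $\theta$, we have $\|\nabla\Gamma\|\le\Lambda$. By Lemmas 3 and 4 and Cauchy–Schwarz,
$$
\mathbb E\|\nabla\Gamma\|^2\le81\,T^{C_1}2^{-k/2}+T^{C_1/2}\big(T^{-c_1n}+e^{-k}\big)^{1/2}.
$$
For $c<\min(\delta,c_1/2)$ and $n\le T^c$, this is at most $T^{C-cn}$. ∎

*Proof of Corollary 1.* The claims of success follow from Theorem 1 with $\varepsilon=1/T$, so that $\tau=T^{Cn+2}$. In (a), a member of width $q^2$ has $O(\log T)$ parameters. In (b), $\tau\le e^{T^c}$ for large $T$.

Theorem 2 gives failure whenever $mn\le e^{T^c}$ and $mT^{-cn}\to0$. This covers $m=1$, and $m\le T^A$ with $n\ge n_1:=(A+1)/c$, and $m\le T^{cn/2}$.

It remains to treat $q=2$ and $n=1$. We use Lemma 3 with $d=\lceil\sqrt L\rceil$. Now $\Phi$ takes values in $[-1,1]$. It is monotone in each letter, in a direction fixed by the embeddings and the signs of the weights above that letter. Coding the letters by $\pm1$, we get $\mathbb E_u\Delta_i=2|\mathbb E_u[u_i\Phi(u)]|$. Bessel's inequality gives $\sum_i(\mathbb E_u\Delta_i)^2\le4$. Thus, for every $\theta$,
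$$w\le2\cdot2^{-l_0/2}\le T^{-2\kappa}.$$

If $\Pi>T^{\kappa/4}$, then some $4\omega_l$ exceeds $2^{\kappa L/(4d)}$. By (2), this has probability at most $\exp(-2^{c'\sqrt L})$ for a constant $c'>0$. This bound, $e^{-k}$ and $2^{-k/2}$ all decay faster than every power of $T$.

For $m\le T^A$, all members are therefore flat, with $\Lambda_j\le M=2mT^{C_1+1}$, with probability tending to one. Now $M$ is polynomial in $T$, and the quantity $\xi$ in (9) decays faster than every power of $T$. By (10) with $P_t=I$, the flow stays in the ball of radius $1/M$ until time $T^A$. By (9), the ensemble fails. ∎
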